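# Small Mutations and the Inside of a Shapley Polygon

Claude

*Autonomous unpublished manuscript*

Small mutations can turn a heteroclinic cycle of the replicator equation into a periodic orbit. For a cycle through distinct pure profiles, we show that the possible limits of the time averages form an explicit polytope, provided that its defining no-regret inequalities can hold strictly and that the mutation rates may depend on the state. Constant rates suffice for Jordan's game and for sink cycles of length greater than four in bimatrix games, where they select exactly the coarse correlated equilibria carried by the cycle. In an example, arbitrarily small constant rates let strictly dominated strategies take over the population. *Journal of Economic Literature* Classification Numbers: C72, C73.

## 1. INTRODUCTION

This paper is about time averages of the replicator equation under small mutations. We consider either a finite $N$-person game, with one population for each player, or a symmetric two-person game played in one population. The state space $X$ is a product of simplices, and strategies of different populations carry different labels. Let $x_i$ be the frequency of strategy $i$, and let $r_i(x)$ be its payoff minus the mean payoff of its population. The *replicator equation* is

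$$\dot x_i=x_i r_i(x). \tag{RE}$$

Mutations from $j$ to $i$ at rate $\varepsilon_{ji}$ lead to

$$\dot x_i=x_i r_i(x)+\sum_j(\varepsilon_{ji}x_j-\varepsilon_{ij}x_i), \tag{RM}$$

where $j$ runs through the population of $i$. The rates are positive constants or, more generally, positive smooth functions on $X$. We write $\|\varepsilon\|$ for their maximum.

Gaunersdorfer and Hofbauer (1995) showed for three games that time averages of RE approach a *Shapley polygon*, a periodic orbit of the best response dynamics. In their Section 4 they state, without proof, that in the rock–scissors–paper game the averages of the limit cycles created by arbitrarily small mutations fill out the Shapley triangle and nothing more. Their other two polygons are hexagons in three and four dimensions, and enclose no region. What takes the place of the inside of the triangle?

The convex hull of the polygon turns out to be too small. The answer is governed by one rule: *at no time may a player regret having given up a strategy, where regret is accumulated from the moment he gave it up.* For a given cycle this rule defines a polytope. We show that no other limit is possible along the cycle. If the rule can be satisfied strictly, then every point of the polytope is obtained from stable limit cycles with state dependent rates, whether or not the cycle attracts under RE.

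Sections 2 and 3 contain this result and conditions under which constant rates suffice. Section 4 relates it to Shapley polygons and treats the three games. In Section 5 the triangle becomes a simplex for a class of symmetric games near zero-sum games. Section 6 concerns dominated strategies.

## 2. THE REGRET POLYTOPE OF A CYCLE

We write RM as

$$\dot x_i=f_ix_i+\varepsilon_i,\qquad f_i=r_i-\sum_j\varepsilon_{ij},\qquad \varepsilon_i=\sum_j\varepsilon_{ji}x_j. \tag{2.1}$$

Let $M$ be the set of all limits, as $\|\varepsilon\|\to0$, of accumulation points of time averages of solutions of RM. Since $(\log x_i)^{\cdot}\ge f_i$ and $x_i\le1$, the long run average of $r_i$ is at most $O(\|\varepsilon\|)$. Hence every point of $M$ is the barycenter of a probability measure $\omega$ on $X$ with

$$\int r_i\,d\omega\le0\qquad\text{for all }i. \tag{2.2}$$

In an $N$-person game, this familiar bound says that the induced distribution on pure profiles is a *coarse correlated equilibrium*.

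A *cycle* $\Gamma$ consists of distinct corners $F_1,\dots,F_m$ of $X$ and the edges joining consecutive ones, with indices modulo $m$. Along edge $k$, from $F_k$ to $F_{k+1}$, one population replaces a strategy $i_k$ by a strategy $j_k$. With $c_{ik}=r_i(F_k)$, we require

$$\lambda_k:=c_{j_k,k}>0,\qquad c_{i_k,k+1}<0. \tag{2.3}$$

Thus $\Gamma$ is a heteroclinic cycle of RE. A strategy used at $F_k$ has $c_{ik}=0$, and the others are *absent* from $F_k$. A strategy absent from both $F_k$ and $F_{k+1}$ is *off edge* $k$. A *gap* of $i$ is a pair $k<l$ such that $i=i_k=j_l$ and $i$ is absent from $F_{k+1},\dots,F_l$. By (2.3), $l\ge k+2$.

For a probability vector $p=(p_1,\dots,p_m)$, extended periodically, put

$$R_i(g,h)=\sum_{\nu=g+1}^{h}c_{i\nu}p_\nu .$$

The *regret polytope* $K(\Gamma)$ is the set of all $p$ such that

$$\begin{aligned}
R_i(k,h)&\le0 &&\text{for every gap }(k,l)\text{ of }i\text{ and all }k<h\le l,\\
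R_i(0,m)&\le0 &&\text{for every }i\text{ that is not used on }\Gamma .
\end{aligned}\tag{2.4}$$

We call $p$ *strict* if all $p_k>0$ and all these inequalities are strict. If strict points exist, they are dense in $K(\Gamma)$.

We call $p$ *attainable* if, for some sequence of mutation rates with $\|\varepsilon\|\to0$, RM has periodic orbits which converge to $\Gamma$ and whose occupation measures converge to $\sum p_k\delta_{F_k}$. Their time averages then converge to $\sum p_kF_k$. The attainable set is closed, also if we insist on stable orbits or on constant rates.

**THEOREM 1.** *Let $\Gamma$ be any cycle.*

(a) *Every attainable $p$ lies in $K(\Gamma)$.*

(b) *If $K(\Gamma)$ has a strict point, then every $p\in K(\Gamma)$ is attainable by asymptotically stable limit cycles, with state dependent rates.*

Call $\Gamma$ *simple* if no strategy is adopted twice in one turn.

**THEOREM 2.** *Let $\Gamma$ be simple and let $p$ be strict.*

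(a) *Suppose that for each strategy $i$ and each gap $(k,l)$ of $i$,*

$$R_i(g,h)<D_i:=\max_{k\le\nu\le l}R_i(\nu,l)\qquad\text{whenever }k\le g\le h<l. \tag{2.5}$$

*Then $p$ is attainable with constant rates.*

(b) *Suppose that $c_{ih}<0$ for $k<h<l$ in each such gap. Then $p$ is attainable with constant rates by asymptotically stable limit cycles.*

In case (b), condition (2.5) is automatic, with $D_i=\lambda_lp_l$. The rate of mutation into $j_l$ will then be $\varepsilon^{\lambda_lp_l+o(1)}$, for a small parameter $\varepsilon$.

We call $\Gamma$ a *sink cycle* if, at every corner $F_k$, all absent strategies other than $j_k$ have $c_{ik}<0$. For a simple sink cycle, (2.4) reduces to $\sum_kc_{ik}p_k\le0$ for all $i$, which is just (2.2).

**COROLLARY.** *For a sink cycle of length $m>4$ in a bimatrix game, the attainable distributions are exactly the coarse correlated equilibria carried by its corners. Each is attainable with constant rates by asymptotically stable limit cycles.*

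Without mutations, much more is known now than in 1995. Hofbauer, Sorin, and Viossat (2009) related time averages of RE to the best response dynamics in general two-person games. Biggar and Papadimitriou (2026) characterized the cycles that are stable under the two dynamics, and proved that sink cycles are attractors of RE. Benaïm, Hofbauer, and Hopkins (2009) singled out one point, the time average of the Shapley polygon, as the outcome of learning with slow forgetting.

That an inward perturbation of an attracting heteroclinic cycle can create a stable limit cycle is also known; see Afraimovich, Rabinovich, and Varona (2004). Our concern is the whole set of averages that can arise. In this respect Theorem 1 is a deterministic counterpart of the result of Bergin and Lipman (1996) that state dependent mutations can select any invariant distribution of a finite Markov chain. Here every distribution on the corners is invariant under RE, but only those satisfying (2.4) can be selected along $\Gamma$.

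## 3. PROOFS OF THEOREMS 1 AND 2

We work with logarithms of frequencies, on which rare mutations act as reflecting barriers. This picture is standard for stochastic models with power law mutation rates; see Durrett and Mayberry (2011) and Coquille, Kraut, and Smadi (2021). To obtain exact periodic orbits, we prescribe the sojourn times and solve for the rates.

Distances are taken in the maximum norm, and $C$ denotes constants independent of the size of the rates. With $\Phi_i(s,t)=\exp\int_s^tf_i$, equation (2.1) gives

$$x_i(t)=x_i(s)\Phi_i(s,t)+\int_s^t\varepsilon_i(v)\Phi_i(v,t)\,dv. \tag{3.1}$$

Put $\sigma_k=x_{j_k}/x_{i_k}$. The difference $r_{j_k}-r_{i_k}$ is affine along edge $k$ and positive at both ends. Hence there is $\kappa>0$ such that, near this edge and for small rates,

$$(\log\sigma_k)^{\cdot}\ge2\kappa-\frac{\varepsilon_{i_k}}{x_{i_k}},
\qquad\text{that is,}\qquad
\Big(\frac1{\sigma_k}\Big)^{\cdot}\le-\frac{2\kappa}{\sigma_k}+\frac{\varepsilon_{i_k}}{x_{j_k}}. \tag{3.2}$$

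Let $\Sigma_k$ be a small disc $\{\sigma_k=1\}$ around the midpoint of edge $k$. A passage from $\Sigma_{k-1}$ to $\Sigma_k$ is called a *phase* $k$.

### 3.1. The inequalities are necessary

**LEMMA 1.** *For every $\eta>0$ there is $\delta\in(0,\eta)$ with the following property. Let $x(t)\in X$ be a positive solution of $\dot x_i=f_i(t)x_i+\varepsilon_i(t)$, where $|f_i-r_i(x)|\le\delta$ and $0\le\varepsilon_i\le\delta$. If $x(t)$ stays within distance $\delta$ of $\Gamma$, then it crosses the $\Sigma_k$ in cyclic order forever. Each phase $k$, of duration $\tau$, satisfies*

$$\tau\ge1/\eta,\qquad\int|x(t)-F_k|\,dt\le\eta\tau .$$

*Proof.* Fix a small $\alpha>0$, and take $\delta$ much smaller than $\alpha$. Cut the $\delta$-neighborhood of $\Gamma$ near each edge $k$ along $\sigma_k=\alpha$ and $\sigma_k=1/\alpha$. This leaves $m$ edge pieces and $m$ corner pieces, the latter of diameter $O(\alpha)$.

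On the corner piece at $F_k$ and on edge piece $k$ we have $x_{i_k}\ge\alpha/3$. By (3.2), $\log\sigma_k$ grows there at rate at least $\kappa$. So the cuts are crossed only forwards, every piece is left, and an edge piece takes time at most $2\kappa^{-1}\log(1/\alpha)$.

The solution enters the corner piece at $F_k$ with $x_{j_k}\le\delta$, since $j_k$ is off edge $k-1$. It leaves with $x_{j_k}\ge\alpha/3$. As $\dot x_{j_k}\le Cx_{j_k}+\delta$, the time needed tends to infinity when $\delta\to0$. Now choose first $\alpha$ and then $\delta$. ∎

*Proof of Theorem 1(a).* Consider a periodic orbit to which Lemma 1 applies, and a gap $(k,l)$ of $i$. We have $x_i\ge1/3$ on $\Sigma_k$, and $x_i\le1$ everywhere. Integrating $(\log x_i)^{\cdot}\ge f_i$ over consecutive phases $k+1,\dots,h$, with durations $\tau_\nu$, gives

$$\sum_{\nu=k+1}^hc_{i\nu}\tau_\nu\le\log3+C\eta\sum_{\nu=k+1}^h\tau_\nu\le C'\eta\sum_{\nu=k+1}^h\tau_\nu .$$

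Sum over all turns in one period, divide by the period, and let $\eta\to0$. This gives $R_i(k,h)\le0$. The second line of (2.4) follows in the same way by integrating over a whole period. ∎

### 3.2. The passage near one corner

Let $L$ be a large parameter. We use rates that do not depend on the source of the mutation:

$$\varepsilon_{ji}=\varepsilon_i=e^{-Lb_i(x)},\qquad
b_i(x)=B-\sum_{l:\,j_l=i}(B-d_l)\varphi_l(x). \tag{3.3}$$

Here $l$ runs from $1$ to $m$, and the numbers $0<d_l<B$ are to be chosen. There are two schemes.

* In the *state dependent scheme*, $\varphi_l:X\to[0,1]$ is smooth, equals $1$ near $F_l$, and vanishes unless all strategies of $F_l$ have frequency above $3/4$.
* In the *constant scheme*, used for simple cycles, $\varphi_l\equiv1$.

Put $b_{ik}=b_i(F_k)$. In both schemes $b_i=b_{ik}$ near $F_k$, and $b_i\ge b_{ik}$ wherever all strategies absent from $F_k$ have frequency at most $3/4$.

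We call $L^{-1}\log x_i$ the *level* of $i$. Its evolution near $F_k$ is described by

$$\Psi_{ik}(u,s)=\max\{u+c_{ik}s,\ -b_{ik}+c_{ik}^+s\},\qquad c^+=\max(c,0).$$

**LEMMA 2.** *Let $u_i<0$ be given for all $i$ off edge $k-1$, and put $u_{i_{k-1}}=0$. Define $\tau>0$ by $\Psi_{j_k,k}(u_{j_k},\tau)=0$, and assume $\Psi_{ik}(u_i,\tau)<0$ for all other $i$ absent from $F_k$. Start at the point of $\Sigma_{k-1}$ where the strategies off edge $k-1$ have the levels $u_i$.*

*For large $L$ the solution reaches $\Sigma_k$ at a time $L\tau^L$. As $L\to\infty$ we have $\tau^L\to\tau$, the solution stays within $o(1)$ of $\Gamma$ up to that time, and for all $i$ absent from $F_k$,*

$$L^{-1}\log x_i(Ls)\le\Psi_{ik}(u_i,s)+o(1)\qquad(0\le s\le\tau^L), \tag{3.4}$$

*with equality when $s$ is bounded away from $0$. On compact sets of such data $(u,d)$ these estimates are uniform, and $\tau^L$ and the end point are continuous in the data.*

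*Proof.* Fix a small $\delta>0$. Let $T$ be the first time at which a strategy off edge $k-1$ has frequency $\delta$, or $L(\tau+1)$ if that is earlier. Since $\dot x_i\le Cx_i+\|\varepsilon\|$, we have $T\to\infty$.

By (3.2), $1/\sigma_{k-1}\le1$ on $[0,T]$, and there is $t_\delta$, independent of $L$, such that $|x-F_k|\le C\delta$ on $[t_\delta,T]$. On this interval $f_i=c_{ik}+O(\delta)$ and $\varepsilon_i=e^{-Lb_{ik}}$. Before $t_\delta$, $f_i$ is bounded and $\varepsilon_i\le e^{-Lb_{ik}}$. Thus (3.1) yields

$$L^{-1}\log x_i(t)=\Psi_{ik}(u_i,t/L)+O(\delta)+o(1)\qquad(t_\delta+1\le t\le T),$$

and the corresponding upper bound for earlier $t$.

If $i$ is off both edges at $F_k$, then $\Psi_{ik}(u_i,\cdot)$ is convex and negative at $0$ and at $\tau$. It is therefore negative on $[0,\tau]$ and slightly beyond. For $j_k$ the function has slope $\lambda_k$. It follows that $T/L=\tau+O(\delta)+o(1)$, and that the strategy which reaches $\delta$ is $j_k$. At time $T$ all strategies off edge $k$, including $i_{k-1}$, are exponentially rare in $L$.

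By (3.2), the solution now reaches $\Sigma_k$ transversally, within a time bounded independently of $L$. Since $x_i(T)\ge C^{-1}e^{-Lb_{ik}}$, the levels change only by $o(1)$ meanwhile. All estimates are locally uniform in the data, and $\delta$ is arbitrary. Continuity follows from transversality. ∎

### 3.3. Closing the orbit

Let $p$ be strict. In the constant scheme assume also (2.5). We show that, for every large $L$ and suitable $d$, RM has a periodic orbit whose phase $k$ lasts exactly $Lp_k$.

We look for levels $u_i^k$ on $\Sigma_k$, periodic in $k$, with the convention $u_i^k=0$ for the strategies used on edge $k$. Given a vector $e=(e_{ik})$ of small errors, consider the equations

$$u_i^k=\Psi_{ik}(u_i^{k-1},p_k)+e_{ik}\qquad(i\text{ absent from }F_k) \tag{3.5}$$

for the unknowns $u$ and $d$. They split into one system for each gap and one for each unused strategy.

In a gap $(k,l)$ of $i$ we iterate (3.5) from $u_i^k=0$. First let $e=0$. In the state dependent scheme, with $B$ large, we obtain

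$$u_i^h=R_i(k,h)\quad(k<h<l),\qquad u_i^l=\max\{R_i(k,l),\ \lambda_lp_l-d_l\}.$$

In the constant scheme we obtain

$$u_i^h=\max\Big\{R_i(k,h),\ \max_{k\le g\le h}R_i(g,h)-d_l\Big\}\qquad(k<h\le l).$$

Since $R_i(k,l)<0$, the requirement $u_i^l=0$ forces $d_l=\lambda_lp_l$ in the first scheme and $d_l=D_i$ in the second. The intermediate levels are negative, by strictness and (2.5). For small $e$, the last equation has the form

$$0=\max\{R_i(k,l)+O(|e|),\ D(e)-d_l\},$$

with $D$ continuous. So $d_l$ and the levels are continuous functions of $e$.

For an unused strategy, the composition of the $m$ maps in (3.5) has the form

$$u\mapsto\max\{u+R_i(0,m)+O(|e|),\ -B+D(e)\},$$

with $D$ continuous and independent of $B$. As $R_i(0,m)<0$, the second entry is its only fixed point. For large $B$, all levels of this strategy are negative.

Fix such a $B$. We have found a continuous solution $(u(e),d(e))$ of (3.5). At $e=0$ the data $(u^{k-1},d)$ satisfy the hypotheses of Lemma 2, with $\tau=p_k$. These hypotheses are open, so they hold for all $e$ in a closed cube $Q$ around $0$.

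For $e\in Q$ and each $k$, run RM with exponents $d(e)$ from the point of $\Sigma_{k-1}$ with levels $u^{k-1}(e)$. Let $L\tau_k^L$ be the time of arrival at $\Sigma_k$. Let $v_i^k$ be the level on arrival for $i$ off edge $k$, and put $v_{j_k}^k=0$. Define

$$e'_{ik}=v_i^k-\Psi_{ik}\big(u_i^{k-1}(e),\tau_k^L\big).$$

By Lemma 2, the map $e\mapsto e'$ is continuous and tends uniformly to $0$ as $L\to\infty$. For large $L$ it has a fixed point in $Q$, by Brouwer's theorem.

At the fixed point, comparison with (3.5) for $i=j_k$ gives $\tau_k^L=p_k$, because $\Psi_{j_k,k}$ is strictly increasing in $s$. The other equations then give $v_i^k=u_i^k$. So the $m$ pieces join to form an orbit of period $L$.

As $L\to\infty$, the fixed point tends to $0$, the rates tend to $0$, and the orbit converges to $\Gamma$. By Lemma 1, $p$ is attainable. This proves Theorem 2(a). It also proves Theorems 1(b) and 2(b), apart from stability.

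### 3.4. Stability

We use either the state dependent scheme, or the constant scheme under the hypothesis of Theorem 2(b). We show that all nontrivial Floquet multipliers of the orbit just found tend to $0$.

Let $s_k$ be the middle of phase $k$, and let $I=[s_k,s_{k+1}]$. By (3.4) and the convexity of $\Psi$, there is $\gamma>0$ such that

$$x_i(t)\le e^{-\gamma L}\qquad(t\in I,\ i\text{ off edge }k). \tag{3.6}$$

By (3.2), the function $\chi=\min(x_{i_k},x_{j_k})$ satisfies $\int_I\chi\,dt\le C$.

Let $H_k$ be the section through $x(s_k)$ on which $x_{j_k}$ is constant. It is transversal, since $\dot x_{j_k}/x_{j_k}\ge\lambda_k/2$ at $s_k$. Let $w$ solve the variational equation, and put $\xi_i=w_i/x_i$. Assume that $w(s_k)$ is tangent to $H_k$ and that all $|\xi_i(s_k)|\le1$. From (2.1) and (3.3),

$$\dot\xi_i=-\frac{\varepsilon_i}{x_i}\big(\xi_i+L\,\nabla b_i\cdot w\big)+\nabla f_i\cdot w .$$

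With $W(t)=\max_{[s_k,t]}|w|$, this gives, on $I$,

$$\xi_i(t)=\theta_i(t)\,\xi_i(s_k)+O(LW(t)),\qquad
\theta_i(t)=\exp\Big(-\int_{s_k}^t\frac{\varepsilon_i}{x_i}\Big)\le1. \tag{3.7}$$

For $i_k$ and $j_k$ there is a better bound. On $I$, the gradient $\nabla b_i$ vanishes unless both of their frequencies are bounded below, and then $L\varepsilon_i/x_i$ is small for both. So $\zeta=|\xi_{i_k}|+|\xi_{j_k}|$ satisfies

$$\zeta(t)\le\zeta(s_k)+C\int_{s_k}^t|w| .$$

The components of $w$ sum to zero in each population. Hence $\zeta(s_k)=O(e^{-\gamma L})$, and

$$|w|\le C\chi\zeta+C\sum_{i\text{ off edge }k}|w_i| .$$

As long as $W\le1$, the last sum is $O(Le^{-\gamma L})$, by (3.6) and (3.7). Gronwall's inequality and $\int_I\chi\le C$ then show that $\zeta$ and $|w|$ are $O(L^2e^{-\gamma L})$. For large $L$ this bound therefore holds on all of $I$, and (3.7) becomes

$$\xi_i(s_{k+1})=\theta_i(s_{k+1})\,\xi_i(s_k)+o(1)\qquad\text{for all }i. \tag{3.8}$$

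Next consider $j=j_{k+1}$, whose gap is $(g,k+1)$, say. We have

$$\theta_j(s_{k+1})=x_j(s_k)\,\Phi_j(s_k,s_{k+1})\big/x_j(s_{k+1}).$$

The level of $j$ at $s_{k+1}$ tends to $-\lambda_{k+1}p_{k+1}/2$. In the state dependent scheme, its level at $s_k$ tends to $R_j(g,k-1)+c_{jk}p_k/2$. In the constant scheme it tends to the larger of this number and $-\lambda_{k+1}p_{k+1}$. Thus $L^{-1}\log\theta_j(s_{k+1})$ tends to

$$R_j(g,k+1)\qquad\text{or}\qquad\max\{R_j(g,k+1),\ c_{jk}p_k/2\},$$

respectively. Both limits are negative, so $\xi_j(s_{k+1})=o(1)$.

To make $w(s_{k+1})$ tangent to $H_{k+1}$, we therefore subtract a multiple $o(1)$ of $\dot x(s_{k+1})$. All ratios $\dot x_i/x_i=f_i+\varepsilon_i/x_i$ are bounded at that time, because $\varepsilon_i$ has been constant for the preceding unit of time. Hence (3.8) also describes the derivative of the transition map $H_k\to H_{k+1}$.

Up to $o(1)$, the derivative of the full return map thus multiplies $\xi_i$ by

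$$\exp\Big(-\int_0^L\frac{\varepsilon_i}{x_i}\Big)=\exp\int_0^Lf_i=\exp\big(L(R_i(0,m)+o(1))\big).$$

The $\xi_i$ with $i$ off edge $k$ are coordinates on the tangent space of $H_k$. For these $i$, strictness gives $R_i(0,m)<0$. So the derivative tends to $0$, and the proofs of Theorems 1 and 2 are complete. ∎

### 3.5. Proof of the Corollary

On a sink cycle of a bimatrix game, $j_k$ is the unique best reply of its player at $F_k$. So the players move alternately, and $j_k$ determines $j_{k+1}$ and hence $F_{k+2}$. The corners are distinct, so $\Gamma$ is simple. Each of its strategies is used at exactly two corners.

It remains to find a strict point. Let $i=j_l$. Since $m>4$, this strategy is absent from $F_{l-2}$ and differs from $j_{l-2}$. Therefore

$$c_{i,l-1}=c_{i,l-2}-\lambda_{l-2}<-\lambda_{l-2}.$$

If $p_l$ is proportional to $1/(\lambda_{l-1}\lambda_l)$, it follows that $c_{i,l-1}p_{l-1}+\lambda_lp_l<0$. All other terms in (2.4) are negative, so $p$ is strict. Now apply Theorems 1(a) and 2(b). ∎

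## 4. SHAPLEY POLYGONS AND THE THREE EXAMPLES

In this section we assume *linear incentives*: payoff differences within a population are affine functions of $x$. This holds for two-person games and for Jordan's game.

**THEOREM 3.** *Suppose that a Shapley polygon heads successively for the corners $F_1,\dots,F_m$ of a cycle $\Gamma$, and that no strategy unused on $\Gamma$ is a best reply at all of its vertices. Then $K(\Gamma)$ has a strict point. Every point in the convex hull of the polygon is a limit of time averages of asymptotically stable limit cycles of RM, with state dependent rates tending to $0$.*

*Proof.* Parametrize the polygon as a fictitious play path $z(t)$. Then $(tz)^{\cdot}=F_k$ on intervals $[T_{k-1},T_k]$ of lengths $\tau_k>0$. For some $\rho>1$ we have $T_{k+m}=\rho T_k$ and $z(\rho t)=z(t)$. Hence the vertex $z(T_g)$ equals $\sum_kp^g_kF_k$, where $p^g_k$ is proportional to $\tau_k$ for $g-m<k\le g$.

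Let $U_i(t)$ be $t$ times the difference, at $z(t)$, between the payoff of $i$ and the best payoff in its population. Then $U_i\le0$, $U_i(\rho t)=\rho U_i(t)$, and $\dot U_i=c_{ik}$ on $[T_{k-1},T_k]$.

Take a gap $(k,l)$ of $i$, shifted so that $g-m\le k<g$. Then $U_i(T_k)=0$. For the vector $p^g$, the sum $R_i(k,h)$ is a positive multiple of

$$U_i(T_h)\quad\text{if }h\le g,\qquad(1-\rho^{-1})U_i(T_g)+\rho^{-1}U_i(T_h)\quad\text{if }h>g .$$

These numbers are nonpositive. For $g=k+1$ they are all negative, by (2.3). For an unused strategy, $R_i(0,m)$ is a positive multiple of $U_i(T_g)$, which is negative for some $g$.

So all $p^g$ lie in $K(\Gamma)$, and their mean is strict. Since $K(\Gamma)$ is convex, Theorem 1(b) gives the result. ∎

### 4.1. Rock–scissors–paper

Let $A$ be a rock–scissors–paper matrix with zero diagonal whose boundary cycle is attracting, the product of the three losses exceeding that of the three gains. The boundary is a simple sink cycle, and $K(\Gamma)=\{p:Ap\le0\}$. Gaunersdorfer and Hofbauer (1995, subsection 3.3) identify $\{p:Ap<0\}$ with the interior of the Shapley triangle. Theorems 1(a) and 2(b) thus prove their assertion about the set of time averages.

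### 4.2. Jordan's example

Three players choose signs $s_i=\pm1$, and player $i$ receives $-s_is_{i+1}$. The six nonconstant profiles form a simple sink cycle. In each gap the numbers $c_{ik}$ are $-2,-2,2$, so $K(\Gamma)$ is given by

$$p_{k+2}\le p_k+p_{k+1}\qquad(k\bmod6).$$

The uniform distribution is strict. For this game we can determine all of $M$, with no restriction to orbits near $\Gamma$. As coordinates on the cube we use the means $y_i$ of the signs $s_i$.

**PROPOSITION.** *In Jordan's game, $M$ is the polytope*

$$|y_1|+|y_2|+|y_3|\le1,\qquad|y_i+2y_{i+1}|\le1\quad(i\bmod3). \tag{4.1}$$

*Each of its points is a limit of time averages of asymptotically stable limit cycles with constant rates.*

*Proof.* By (2.2), a point of $M$ is the vector of means of a coarse correlated equilibrium. Its expected payoffs $v_i$ satisfy

$$|y_{i+1}|\le v_i\le1-|y_i+y_{i+1}|,\qquad v_1+v_2+v_3\le1. \tag{4.2}$$

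The first inequality is the equilibrium condition. The second holds because $s_i=s_{i+1}$ has probability $(1-v_i)/2$. The third holds because at most two players can win. Together they imply (4.1).

Conversely, assume (4.1). The intervals for the $v_i$ in (4.2) are nonempty, since

$$|y_{i+1}|+|y_i+y_{i+1}|=\max\{|y_i|,\ |y_i+2y_{i+1}|\}.$$

Their lower ends sum to at most $1$, and their upper ends to at least $3-2\sum|y_i|\ge1$. Choose $v_i$ in them with sum $1$. For $s=\pm1$, give the profile with $s_i=s_{i+1}=s$ and $s_{i+2}=-s$ the weight

$$\tfrac14\big(1-v_i+s(y_i+y_{i+1})\big).$$

This is a probability distribution on the corners of $\Gamma$, with means $y_i$ and payoffs $v_i$. It lies in $K(\Gamma)$, and Theorem 2(b) applies by density. ∎

The vertices of the Shapley hexagon are the cyclic permutations of $\pm\frac12(0,\sqrt5-3,\sqrt5-1)$; see Gaunersdorfer and Hofbauer (1995, Section 5). On its convex hull, $|y_1+y_2+y_3|\le\sqrt5-2\approx0.236$. But (4.1) contains $(\frac13,\frac13,\frac13)$. Along the diagonal, small mutations can carry the time average more than four times as far from the equilibrium as the hexagon reaches.

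### 4.3. Shapley's example

For $\alpha>0$, consider the payoff matrices

$$\begin{pmatrix}1&-\alpha&0\\0&1&-\alpha\\-\alpha&0&1\end{pmatrix},\qquad
\begin{pmatrix}0&-\alpha&1\\1&0&-\alpha\\-\alpha&1&0\end{pmatrix}.$$

The Corollary applies to the sink cycle $11\to13\to33\to32\to22\to21\to11$. Its regret polytope is

$$p_{k+3}\le p_k+\alpha p_{k+1}+(1+\alpha)p_{k+2}\qquad(k\bmod6).$$

It contains the even mixture of the profiles $11$ and $32$. This average lies on the boundary of $X$, whereas the convex hull of the Shapley hexagon lies in the interior.

## 5. FROM THE TRIANGLE TO A SIMPLEX

Let $A$ be the payoff matrix of a symmetric game with $n\ge3$ strategies, normalized to have zero diagonal. Put

$$P(A)=\{z\in X:Az\le0\}.$$

For a cycle through all strategies, (2.4) contains these $n$ inequalities and, in general, many others. We describe two classes of games in which the others cost nothing.

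Call $A$ *circular* if each list $a_{i,i+1},\dots,a_{i,i+n-1}$ consists of a nonempty block of negative numbers followed by a nonempty block of positive ones.

Call a zero-sum matrix $Z=-Z^{t}$ *generic* if it has a unique equilibrium $q$, this equilibrium is completely mixed, and

$$\sum_{j\in J}Z_{ij}q_j\ne0\qquad\text{whenever }\ \emptyset\ne J\subsetneq\{1,\dots,n\}\setminus\{i\}. \tag{5.1}$$

For odd $n$, almost every $Z$ with a completely mixed equilibrium is generic. Indeed, for fixed $q$ the numbers $w_{ij}=q_iZ_{ij}q_j$ form an arbitrary antisymmetric matrix with zero row sums. On this linear space, a rank below $n-1$ and the failure of (5.1) are proper algebraic conditions.

**THEOREM 4.** *Suppose that $Az<0$ for some $z\in X$, and that $A$ is either circular or sufficiently close to a given generic zero-sum matrix $Z$. Then every point of $P(A)$ is a limit of time averages of periodic orbits of RM, with constant rates tending to $0$. If also $a_{ij}+a_{ji}\le0$ for all $i,j$, then*

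$$M=P(A).$$

*For $A$ close to $Z$, the set $P(A)$ is a simplex of dimension $n-1$.*

*Proof.* For a circular game take the cycle $1\to2\to\dots\to n\to1$, so that $c_{ik}=a_{ik}$. If $p>0$, then within each gap the sums $R_i(k,h)$ first decrease and then increase. So $K(\Gamma)=P(A)$, every positive $p$ with $Ap<0$ is strict, and (2.5) holds. Such points are dense in $P(A)$, and Theorem 2(a) applies.

Near $Z$ we must first find the cycle. Number the strategies so that $\sum_{i<j}w_{ij}$ is minimal. The row sums of $w$ vanish, so moving the first strategy to the end does not change this sum. Thus every cyclic shift of the order is minimal as well.

Take the shift that begins with $i$, and move $i$ to the place just after $h$. This changes the sum by $-2\sum_{j=i+1}^hw_{ij}$, which cannot be negative. With (5.1) we obtain

$$\sum_{j=i+1}^hZ_{ij}q_j<0\qquad(i<h<i+n-1), \tag{5.2}$$

while the sum vanishes for $h=i+n-1$. In particular $Z_{i,i+1}<0<Z_{i+1,i}$. So $1\to2\to\dots\to n\to1$ is a simple cycle for all $A$ near $Z$.

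Since $P(Z)=\{q\}$, compactness shows that $P(A)$ lies in any given neighborhood of $q$ when $A$ is close enough to $Z$. By (5.2), there is then $\gamma>0$ such that, for all $p\in P(A)$ and each gap $(k,l)$ of $i$,

$$R_i(k,h)<-\gamma<R_i(k,l)=(Ap)_i\qquad(k<h<l).$$

Hence $K(\Gamma)=P(A)$, and its points with $Ap<0$ are strict. Subtracting $R_i(k,g)$ gives $R_i(g,h)<R_i(g,l)$ for $k\le g\le h$ and $k<h<l$. Together with $D_i\ge\lambda_lp_l>0$, this is (2.5). Again Theorem 2(a) applies.

In this case $P(A)$ misses the boundary of $X$. It is therefore a bounded polyhedron of dimension $n-1$ defined by $n$ inequalities, and so it is a simplex.

Finally, $a_{ij}+a_{ji}\le0$ implies $x\cdot Ax\le0$ on $X$. For $z\in M$, (2.2) then gives $(Az)_i\le\int x\cdot Ax\,d\omega\le0$. ∎

The exchange argument behind (5.2) is the usual one for median orders of tournaments; see Havet and Thomassé (2000). A similar extremal ordering produces closed characteristics on convex polytopes in Haim-Kislev (2019).

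*Remark.* All hypotheses of Theorem 4 hold if $A$ arises from a generic $Z$ by charging a small positive cost for every contest between different strategies. A symmetric Nash equilibrium $E$ of $A$ is then close to $q$, hence completely mixed, and $(AE)_i=E\cdot AE<0$. So a simplex of time averages grows out of the equilibrium, as the Shapley triangle does for $n=3$. Theorem 4 makes no claim about stability. Stable orbits are provided by Theorem 1(b), with state dependent rates.

## 6. DOMINATED STRATEGIES

Strict inequalities in (2.4) persist if we add, for each strategy of $\Gamma$ that has a gap, a copy which earns slightly more. So a cycle of strictly dominated strategies can be made stable by arbitrarily small mutations. In the following example such strategies prevail from nearly all initial states.

Take rock–scissors–paper with gain $\lambda$ and loss $\mu>\lambda>0$, and with equilibrium $E=(\frac13,\frac13,\frac13)$. Give each strategy $i$ a twin $i'$, which has the same effect on opponents but always earns $\beta$ less. Put $y_i=x_i+x_{i'}$. Under RE the ratios $x_{i'}/x_i$ decay like $e^{-\beta t}$.

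**THEOREM 5.** *Let every strategy mutate into each twin $i'$ at rate $\varepsilon$, and into each original strategy $i$ at rate $\varepsilon^3$. For every neighborhood $V$ of $E$ there is $\beta_0>0$ such that, for all $\beta,\varepsilon\in(0,\beta_0)$, every solution with $y(0)\notin V$ satisfies*

$$\limsup_{t\to\infty}\big(x_1(t)+x_2(t)+x_3(t)\big)\le\varepsilon .$$

In particular, the margin of domination $\beta$ may be held fixed while $\varepsilon\to0$.

*Proof.* Let $r_i$ refer to the original game. Then

$$\dot y_i=(r_i(y)+h_i)y_i+\varepsilon+\varepsilon^3,\qquad
\dot x_i=(r_i(y)+h)x_i+\varepsilon^3,$$

where $|h_i|,|h|\le\beta+6\varepsilon$. Fix a small $\eta$, depending only on $\lambda$ and $\mu$, and take $\delta$ from Lemma 1 for the boundary cycle.

We have $\sum_ir_i(y)=\frac12(\lambda-\mu)\sum_{i<j}(y_i-y_j)^2$. Outside $V$, the product $\Pi=y_1y_2y_3$ is at most some $\Pi_0<1/27$. We may assume $\delta^3<\Pi_0$. If $\beta_0$ is small, then $\log\Pi$ decreases at a uniform rate on $\{\delta^3\le\Pi\le\Pi_0\}$. So eventually $\Pi\le\delta^3$ forever, and Lemma 1 applies to $y$.

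Put $L=\log(1/\varepsilon)$, and let $\tau_1,\tau_2,\dots$ be the durations of successive phases. The strategy given up at the start of phase $k$ has $c_{ik}=-\mu$ and $c_{i,k+1}=\lambda$. Its frequency $y_i$ is at least $1/3$ both at that start and at the end of phase $k+1$. Taking logarithms in (3.1), we get

$$\lambda\tau_{k+1}=\min\{\mu\tau_k,\ L\}+O\big(\eta(\tau_k+\tau_{k+1})\big). \tag{6.1}$$

The upper bound in (6.1) gives $\limsup\tau_k\le(1+O(\eta))L/\lambda$. Since $\mu>\lambda$, the lower bound then makes $\tau_k$ grow geometrically until it reaches $(1-O(\eta))L/\lambda$, and keeps it above that value. So eventually all phases last $(1+O(\eta))L/\lambda$.

Now fix $i$. Suppose that a late interval $[s,t]$ meets $\nu$ phases in which $c_{ik}=\lambda$. It then contains at least $\nu-1$ whole phases in which $c_{ik}=-\mu$, and it meets at most $3\nu+2$ phases. For small $\eta$ and small $\gamma>0$, Lemma 1 gives

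$$\int_s^t(r_i+h+\gamma)\,dv\le
L\Big(\nu-\frac\mu\lambda(\nu-1)^++O(\eta+\gamma)(\nu+1)\Big)\le\frac32L .$$

By (3.1), $\limsup x_i\le\varepsilon^3e^{3L/2}/\gamma=\varepsilon^{3/2}/\gamma$. This is at most $\varepsilon/3$ if $\beta_0$ is small. ∎

The device of a feeble twin is taken from Hofbauer and Sandholm (2011). They, and Mertikopoulos and Viossat (2022), obtain survival of dominated strategies by fixing a revision protocol and then making the margin of domination small. In Theorem 5 the dynamics tends to RE while the game stays fixed. Viossat and Zapechelnyuk (2013) observed that coarse correlated equilibria can be carried by strictly dominated strategies. The theorem shows that rare mutations can lead there.

## 7. CONCLUSION

Fictitious play returns to a strategy exactly when the accumulated regret for having left it is back at zero. Mutations can bring this return forward, but they cannot delay it. The equations for the sojourn times along a Shapley polygon thus become the inequalities (2.4). Whenever these can hold strictly, they describe everything that small state dependent mutations can produce from periodic orbits along the cycle. For rock–scissors–paper the result is the solid triangle. In the games of Jordan and Shapley it is larger than the convex hull of the polygon.

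Two problems remain.

(1) Which part of $K(\Gamma)$ is attainable with constant rates when $\Gamma$ is not simple, or when (2.5) fails?

(2) We have determined the whole set $M$ for Jordan's game and for the games of Theorem 4 with $a_{ij}+a_{ji}\le0$. In a general heteroclinic network, orbits can follow infinitely many closed walks. For which games is $M$ still a finite union of polytopes?

## REFERENCES

AFRAIMOVICH, V. S., RABINOVICH, M. I., AND VARONA, P. (2004). "Heteroclinic Contours in Neural Ensembles and the Winnerless Competition Principle," *Int. J. Bifurcation Chaos* **14**, 1195–1208.

BENAÏM, M., HOFBAUER, J., AND HOPKINS, E. (2009). "Learning in Games with Unstable Equilibria," *J. Econ. Theory* **144**, 1694–1709.

BERGIN, J., AND LIPMAN, B. L. (1996). "Evolution with State-Dependent Mutations," *Econometrica* **64**, 943–956.

BIGGAR, O., AND PAPADIMITRIOU, C. (2026). "Computing Stable Limit Cycles of Learning in Games," arXiv:2602.11315.

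COQUILLE, L., KRAUT, A., AND SMADI, C. (2021). "Stochastic Individual-Based Models with Power Law Mutation Rate on a General Finite Trait Space," *Electron. J. Probab.* **26**.

DURRETT, R., AND MAYBERRY, J. (2011). "Traveling Waves of Selective Sweeps," *Ann. Appl. Probab.* **21**, 699–744.

GAUNERSDORFER, A., AND HOFBAUER, J. (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation," *Games Econ. Behav.* **11**, 279–303.

HAIM-KISLEV, P. (2019). "On the Symplectic Size of Convex Polytopes," *Geom. Funct. Anal.* **29**, 440–463.

HAVET, F., AND THOMASSÉ, S. (2000). "Median Orders of Tournaments: A Tool for the Second Neighborhood Problem and Sumner's Conjecture," *J. Graph Theory* **35**, 244–256.

HOFBAUER, J., AND SANDHOLM, W. H. (2011). "Survival of Dominated Strategies under Evolutionary Dynamics," *Theor. Econ.* **6**, 341–377.

HOFBAUER, J., SORIN, S., AND VIOSSAT, Y. (2009). "Time Average Replicator and Best-Reply Dynamics," *Math. Oper. Res.* **34**, 263–269.

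MERTIKOPOULOS, P., AND VIOSSAT, Y. (2022). "Survival of Dominated Strategies under Imitation Dynamics," arXiv:2209.08416.

VIOSSAT, Y., AND ZAPECHELNYUK, A. (2013). "No-Regret Dynamics and Fictitious Play," *J. Econ. Theory* **148**, 825–842.
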